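\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Un}{\mathbb{U}_n(\mathbb{C})}
\newcommand{\Her}{\mathcal H}
\newcommand{\Code}{\mathcal V}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inv}[1]{\langle #1\rangle}

\begin{document}
\title{The linear programming bound for the diversity product at high rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Delsarte's linear program for codes in $\Un$ with diversity product $\delta$ is
evaluated asymptotically. When $\delta\to0$ first and $n\to\infty$ afterwards,
its value is $((c+o(1))/\delta)^{n^2}$, where
$c=2^{-1/3}e^{3/4}A^{-6}=0.3777\ldots$ and $A$ is Glaisher's constant. No bound
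on the diversity sum can give a constant below $0.642$. Moreover, for each fixed
$n\ge2$, the ratio of the best diversity product to the best diversity sum stays
away from $1$ as the size of the code tends to infinity.
\end{abstract}

\section{Introduction}
A transmitter with $n$ antennas can signal over an unknown fading channel by
means of a finite set $\Code\subset\Un$. At low and at high signal-to-noise
ratio respectively, the relevant parameters are the diversity sum and the
diversity product
\[
\Sigma\Code=\frac1{2\sqrt n}\min_{x\ne y}\|x-y\|,\qquad
\Pi\Code=\frac12\min_{x\ne y}|\det(x-y)|^{1/n},
\]
where $\|\cdot\|$ is the Frobenius norm. Let $\Sigma(n,N)$ and $\Pi(n,N)$ be their
maxima over codes of size $N$. The upper bounds of \cite{LX,HR,WPCT} concern
$\Sigma$, and apply to $\Pi$ through the inequality $\Pi\le\Sigma$. Creignou and
Diet \cite{CD} treated $\Pi$ directly by linear programming. From closed formulas
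for small codes and from computations for $n=2,3$, they observed that their
bounds for $\Pi$ lie well below their bounds for $\Sigma$. This raises two
questions. How much does linear programming gain by handling the determinant
directly? And is the gap a property of the best codes, or only of the bounds?

We answer both at high rate, that is, when $N\to\infty$ for each fixed $n$. The
linear program gives
\[
\limsup_{N\to\infty}N^{1/n^2}\Pi(n,N)\le c+o(1)\quad(n\to\infty),
\qquad c=0.3777\ldots,
\]
and it cannot give a smaller constant. The gap is a property of the codes:
$\limsup_N\Pi(n,N)/\Sigma(n,N)$ is less than $1$ for every $n\ge2$, and less than
$0.589$ for large $n$.

The closest earlier work is the determination by OpenAI \cite{OAI} of the
exponential rate of the Cohn--Elkies bound for sphere packings \cite{CE}; see
\cite{Sal} for binary and spherical codes. We borrow two devices from \cite{OAI}:
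the maximum principle for a Mellin transform in a strip, and the exponential
perturbation of the Mellin transform of a Gaussian, with a distant positive term
that keeps the saddle point method valid. No theorem of that work is used in our
proofs. Those problems are radial, whereas ours has $n$ variables. Our main step
is to reduce it to one variable by means of a noncompact symmetry that appears at
high rate. This is done in Sections 2 and 3. Section 4 contains the main theorems
and Section 5 compares them with earlier bounds.

\section{The linear programming method at high rate}
Throughout, $n\ge2$ and $0<\delta\le1$. We write $dU$ for the Haar probability on
$\Un$, $\chi_\lambda$ for its irreducible characters and $[x]$ for the unit mass
at $x$. Put
\[
S(\delta)=\{U:|\det(I-U)|\ge(2\delta)^n\},\qquad L(n,\delta)=\inf P(I)/c_0 .
\]
The infimum is over finite sums $P=\sum c_\lambda\chi_\lambda$ with
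$c_\lambda\ge0$, $c_0>0$ and $\Re P\le0$ on $S(\delta)$. Replacing $P$ by $\Re P$,
we may take $P$ real. The bound of \cite{CD} says that $|\Code|\le L(n,\delta)$
whenever $\Pi\Code\ge\delta$.

The volume of $\Un$ in the Frobenius metric is
\begin{equation}\label{vol}
v_n=\prod_{j=1}^n\frac{(2\pi)^j}{\Gamma(j)}
=\Big(\frac{2\pi e^{3/2}}n\Big)^{n^2/2}e^{o(n^2)},
\end{equation}
and we want to estimate
\[
\rho_n=\limsup_{\delta\to0}\ (2\delta)^{n^2}L(n,\delta)/v_n .
\]

Let $\Her$ be the Euclidean space of Hermitian $n\times n$ matrices, with Fourier
transform $\hat f(Y)=\int f(X)e^{-2\pi i\operatorname{tr}XY}dX$. The group $B$ of
invertible lower triangular complex matrices acts by $X\mapsto bXb^*$. Its subgroup
$B^1=\{\det b=1\}$ preserves $\det X$ and $dX$. An \emph{invariant measure} means a
positive tempered $B^1$-invariant measure on $\Her$.

A measure $\omega$ on a group is positive definite if
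$\omega(\varphi*\tilde\varphi)\ge0$ for all continuous compactly supported
$\varphi$, where $\tilde\varphi(x)=\overline{\varphi(x^{-1})}$. For $\rho>0$, let
$\mathcal M(\rho)$ be the set of Radon measures $\nu=[0]+\nu'$ on $\Her$ such that
$\nu'\ge0$ is carried by $\{|\det|\ge1\}$ and $\nu-\rho\,dX$ is positive definite.

\begin{lemma}\label{limit}
(a) Let $\delta_k\to0$ and $N_k(2\delta_k)^{n^2}/v_n\to\rho$. Let
$\omega_k=[I]+\mu_k$, with $\mu_k\ge0$ carried by $S(\delta_k)$ and
$\omega_k-N_k\,dU$ positive definite. Transport $\omega_k$ to $\Her$ by
$e^{2i\delta_kX}\mapsto X$, using the principal logarithm. Then a subsequence
converges vaguely to an element of $\mathcal M(\rho)$.

(b) Every nonempty, vaguely closed, convex, $B^1$-stable subset of
$\mathcal M(\rho)$ contains an invariant measure.
\end{lemma}

\begin{proof}
(a) Take a bump $\varphi\ge0$ whose radius is a small fixed multiple of $\delta_k$,
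so that $\varphi*\tilde\varphi$ vanishes on $S(\delta_k)$. The Cauchy--Schwarz
inequality for the form $\omega_k(\varphi_1*\tilde\varphi_2)$ bounds the integral of
each translate of $\varphi*\tilde\varphi$ by $\|\varphi\|_2^2$. So balls of radius
$\delta_k$ have uniformly bounded mass, and a vague limit $\nu$ exists along a
subsequence. It has the required support because
$|\det(I-e^{2i\delta X})|\le(2\delta)^n|\det X|$.

Now let $\varphi\in C_c(\Her)$, $\varphi_k(e^{2i\delta_kX})=\varphi(X)$ and
$t_k=(2\delta_k)^{n^2}/v_n$. Then $t_k^{-1}\int\varphi_k\to\int\varphi$, and
$t_k^{-1}\varphi_k*\tilde\varphi_k(e^{2i\delta_kX})\to\varphi*\tilde\varphi(X)$
uniformly, with bounded supports. Hence
$\nu(\varphi*\tilde\varphi)\ge\rho|\int\varphi|^2$.

(b) The same Cauchy--Schwarz argument bounds the mass of all unit balls,
uniformly on $\mathcal M(\rho)$. So $\mathcal M(\rho)$ is vaguely compact and its
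elements are tempered. Since $B^1$ is solvable, we can apply the Markov--Kakutani
theorem along its derived series.
\end{proof}

\begin{proposition}\label{test}
Let $f$ be a real, even Schwartz function on $\Her$, invariant under unitary
conjugation, with $\hat f(0)>0$. Suppose that $\mu(\hat f)\ge0$ for all invariant
measures $\mu$, and $\mu(f)\le0$ for those carried by $\{|\det|\ge e^{u_0}\}$. Then
$\rho_n\le e^{nu_0}f(0)/\hat f(0)$.
\end{proposition}

\begin{proof}
Note that $f(0)=\int\hat f\ge0$. By dilation we may assume $u_0=0$.

Let $0<N<L(n,\delta)$ and $S=S(\delta)$. As $P$ runs over the real-valued
nonnegative combinations of characters, the pairs $(P|_S,\,P(I)-Nc_0)$ form a
convex cone in $C(S)\times\R$ containing no strictly negative pair. By Hahn--Banach
there is a nonzero pair $(\mu,\alpha)\ge0$ with $\mu(P)+\alpha(P(I)-Nc_0)\ge0$ for all
such $P$. For large $k$, the function $|\det(I+U)|^{2k}$ minus its mean is such a
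$P$ and is negative on $S$. So $\alpha>0$, and we take $\alpha=1$. After averaging
$\mu$ under conjugation and inversion, $[I]+\mu-N\,dU$ is positive definite.

Lemma \ref{limit} now gives an invariant $\nu\in\mathcal M(\rho)$ for each
$0<\rho<\rho_n$. By the Bochner--Schwartz theorem, the Fourier transform $\nu^*$ of
$\nu-\rho\,dX$ is a positive tempered measure. It is fixed by the upper triangular
matrices of determinant one. Reversing the order of the basis makes it an
invariant measure and does not change $\hat f$. Therefore
\[
f(0)\ge\nu(f)=\rho\hat f(0)+\nu^*(\hat f)\ge\rho\hat f(0).\qedhere
\]
\end{proof}

\section{The case of invariant measures}
For $s\in\{\pm1\}^n$ let $O_s$ be the open $B$-orbit of $\operatorname{diag}(s)$. It
consists of the matrices whose $j$-th leading minor has the sign $s_1\cdots s_j$
for all $j$. Write its points as $e^{u/n}X$, where $u\in\R$ and $X$ lies in the
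$B^1$-orbit $O_s\cap\{|\det|=1\}$. Lebesgue measure becomes
$e^{nu}du\,d\mu_s(X)$, and $\mu_s$ is tempered. For a Schwartz function $f$ put
\[
\phi^f_s(u)=e^{nu}\int f(e^{u/n}X)\,d\mu_s(X).
\]
This function is continuous, and $\int e^{zu}\phi_s^f(u)du=\int_{O_s}f|\det|^z$ for
$\Re z\ge0$. We say that a measure $\mu$ has degree $d$ if
$\mu(t\Omega)=t^d\mu(\Omega)$ for all $t>0$ and all Borel sets $\Omega$.

\begin{lemma}\label{class}
Every invariant measure is a finite sum of invariant measures of the following
two types.
\begin{enumerate}
\item[(1)] Measures $e^{nu}d\alpha(u)\,d\mu_s(X)$ with $\alpha\ge0$, that is,
$f\mapsto\int\phi_s^f\,d\alpha$.
\item[(2)] Measures carried by $\{\det=0\}$, of degree $n(n-r)$ with
$r\in\{1,\dots,n\}$.
\end{enumerate}
Those with $r=n$ are multiples of $[0]$. Those with $r=1$ are sums of limits, as
tempered distributions, of measures of type (1).
\end{lemma}

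\begin{proof}
By symmetric Gaussian elimination, each $B$-orbit contains a symmetric matrix $X$
with entries in $\{0,\pm1\}$ and at most one nonzero entry per row. So there are
finitely many orbits, and we may suppose that $\mu\ne0$ is carried by the orbit
$O$ of such an $X$. If $X$ has a zero row then $O=B^1X$. Otherwise
$O\simeq\R\times B^1X$ by dilation. In both cases $\mu$ induces a nonzero invariant
Radon measure on $B^1X$. On a homogeneous space such a measure is unique up to a
factor and is a smooth density. Hence the stabilizer of $X$ in $B^1$ acts on the
tangent space $T_XO$ with determinant $\pm1$.

Let $k'$ be the column of the nonzero entry in row $k$, with $k'=\infty$ for a zero
row. The space $T_XO=\{bX+Xb^*:b\text{ lower triangular}\}$ consists of the
Hermitian matrices that vanish at all positions $(k,l)$ with $k<l'$ and $l<k'$. Let
$r_k$ be the number of these positions in row $k$. A positive diagonal matrix
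$\operatorname{diag}(t_k)$ acts on $T_XO$ with determinant $\prod t_k^{2(n-r_k)}$.

Suppose that $i<j=i'<\infty$. Then
\[
r_i=\#\{l<j:l'>i\}>\#\{l<i:l'>j\}=r_j,
\]
because the first set contains the second and also contains $i$. The diagonal
matrix with $t_i=2$, $t_j=1/2$ and other entries $1$ lies in $B^1$ and fixes $X$,
but acts with determinant $4^{r_j-r_i}$. This is impossible, so $X$ is diagonal.

If $X$ is invertible, uniqueness shows that $\mu$ has type (1). If $X_{kk}=0$, take
$t_k=t$ and the other entries $1$. This matrix fixes $X$, normalizes $B^1$ and
multiplies the measure of sets by $t^{2(n-r_k)}$. Modulo $B^1$ it acts as the
dilation by $t^{2/n}$. So $\mu$ has degree $n(n-r_k)$, and $r_k\ge1$ because the
position $(k,k)$ is counted. A locally finite measure of degree $0$ is carried by
the origin.

Finally, $r_k=1$ forces $X=\operatorname{diag}(s',0)$ with $s'\in\{\pm1\}^{n-1}$.
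Consider the measures $(z+1)|\det|^z1_{O_{(s',1)}}dX$ as $z\downarrow-1$. They have
type (1) and degree $n(n+z)$. By Weyl's integration formula,
$\int|\det X|^ze^{-\pi\|X\|^2}dX$ is proportional to
$\det\big(\int x^{i+j}|x|^ze^{-\pi x^2}dx\big)_{0\le i,j<n}$, whose pole at $-1$ is at
most simple. So these measures are uniformly tempered and have a limit point. It
is invariant, carried by $\{\det=0\}$ and of degree $n(n-1)$. By the above it is
carried by the orbits of the matrices $\operatorname{diag}(s'',0)$. Near such an orbit
$\det$ is a local coordinate and the smaller leading minors have constant signs.
So the limit is nonzero there exactly when $s''=s'$, and it is a positive multiple
of $\mu$.
\end{proof}

Let $\Gamma_\R(z)=\pi^{-z/2}\Gamma(z/2)$. Choose $a_k,b_k\in\{k,k+1\}$ with
$a_k\equiv n \pmod 2$ and $b_k$ odd, and put
\[
G(z)=\prod_{k=1}^n\Gamma_\R(z+a_k),\qquad G_0(z)=\prod_{k=1}^n\Gamma_\R(z+b_k),
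\qquad G_\pm=G_0\pm G .
\]
The next lemma provides a substitute for the Gaussian. The computation behind it
is an instance of the functional equation for zeta integrals on $\Her$ \cite{SF}.

\begin{lemma}\label{gauss}
There is a real, even Schwartz function $h$ on $\Her$, invariant under unitary
conjugation, such that $\hat h=h$, $h(0)>0$, and each of the functions
$z\mapsto\int_{O_s}h|\det|^z$, $\Re z\ge0$, is $G_+$ or $G_-$.
\end{lemma}

\begin{proof}
Let $x_1,\dots,x_n$ be the eigenvalues of $X$ and $\Delta=\det(x_i^{n-j})$. Lebesgue
measure on $\Her$ induces a multiple of $\Delta^2dx$. We use two known formulas.
First, if $F$ is an antisymmetric polynomial times $e^{-\pi|x|^2}$ and $f=F/\Delta$,
then $\hat f=i^{n(n-1)/2}\hat F/\Delta$, where $\hat F$ is the Fourier transform on
$\R^n$ \cite{HC}. Second, for $\eta\in\{0,1\}^n$ let $\xi_\eta=\prod s_j^{\eta_j}$ on
$O_s$. By \cite[Theorem III.3]{Kie}, the average of $\xi_\eta(UXU^*)$ over $U$ is
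\begin{equation}\label{sph}
\det\big(x_i^{n-j}\sgn(x_i)^{\eta_j}\big)/\Delta .
\end{equation}

Choose a real polynomial $q$ in the differences of $n$ variables that equals $1$ at
$(n-1,\dots,0)$ and $0$ at the other permutations of this point. Let
$\theta_jF=-\partial_j(x_jF)$. In an integral against a function that is homogeneous
of degree $d$ in $x_j$, $\Re d\ge0$, the operator $\theta_j$ acts as multiplication
by $d$. Take $e_j\in\{0,1\}$ with $e_j\equiv n-j\pmod2$. Let
$F_0=\prod x_j^{e_j}e^{-\pi x_j^2}$, let $F$ be the antisymmetrization of
$q(\theta)F_0$, and let $f=F/\Delta$. Then $f$ is real and even.

When we integrate $q(\theta)F_0\prod|x_j|^z$ against the determinant in
\eqref{sph}, only the diagonal term survives. By parity, it vanishes unless
$\eta=0$. So, for a constant $C>0$,
\[
\int f\,\xi_\eta|\det|^z=C\,G_0(z)\ \text{ if }\eta=0,\quad\text{and }0\text{ otherwise}.
\]
The Fourier transform changes $\theta_j$ into $-\theta_j-1$, and so changes
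$q(\theta)F_0$ into $(-i)^lq(-\theta)F_0$, where $l=\lfloor n/2\rfloor$. Now only the
antidiagonal term survives, with sign $(-1)^l$. Since $e_j+j-1\equiv n-1$ and
$j+e_j=a_j$, we get
\[
\int\hat f\,\xi_\eta|\det|^z=i^{\,l+n(n-1)/2}\,C\,G(z)\ \text{ if all }\eta_j\equiv n-1,
\quad\text{and }0\text{ otherwise}.
\]
The power of $i$ is $1$ for odd $n$ and $\pm1$ for even $n$. Fourier inversion on
$\{\pm1\}^n$ shows that $h=2^n(f+\hat f)/C$ has the stated integrals. The case
$\eta=0$, $z=0$ gives $h(0)=\int h>0$.
\end{proof}

Call $E$ \emph{admissible} if $E(z)=p(z)\int e^{az}d\beta(a)$, where $p$ is a real
polynomial and $\beta$ is a real signed measure on $\R$ whose total variation has
all exponential moments. Then $\check E(z)=E(-n-z)$ is admissible too. We write
$\inv Z(u)=\frac1{2\pi}\int Z(it)e^{-itu}dt$.

\begin{theorem}\label{one}
Let $E$ be admissible with $E(0)>0$, and let $u_0\in\R$. Suppose that, for both signs,
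\begin{enumerate}
\item[(i)] $\inv{G_\pm E}\le0$ on $[u_0,\infty)$,
\item[(ii)] $\inv{G_\pm\check E}\ge0$ on $\R$,
\item[(iii)] $\check E(-r)=0$ for all integers $r$ with $2\le r\le n-1$.
\end{enumerate}
Then $\rho_n\le e^{nu_0}\check E(0)/E(0)$.
\end{theorem}

\begin{proof}
Put $h_a(X)=e^{-na}h(e^{-a/n}X)$ and $h^E=\int p(\partial_a)h_a\,d\beta(a)$. This is a
Schwartz function. From $\widehat{h_a}=e^{-na}h_{-a}$ we get
$\widehat{h^E}=h^{\check E}$. By homogeneity,
\[
\int_{O_s}h^E|\det|^z=G_\pm(z)E(z),\qquad \mu(h^E)=E(-r)\mu(h)
\]
for every $\mu$ of degree $n(n-r)$. Take $f=h^E$. Then $f(0)=\check E(0)h(0)$,
$\hat f(0)=E(0)h(0)>0$, $\phi_s^f=\inv{G_\pm E}$ and
$\phi_s^{\hat f}=\inv{G_\pm\check E}$. We check the hypotheses of Proposition
\ref{test} on the measures of Lemma \ref{class}. Conditions (i) and (ii) cover
type (1), and hence $r=1$. Condition (iii) covers $2\le r\le n-1$, and
$\hat f(0)>0$ covers $r=n$.
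\end{proof}

To verify (i) and (ii) we shall remove factors that preserve signs. Call $R$
\emph{completely monotone} (c.m.) if $R(z)=\int e^{-zy}d\beta(y)$ for a finite
measure $\beta\ge0$ on $[0,\infty)$. Then $\inv{RZ}(u)=\int\inv Z(u+y)\,d\beta(y)$. So
multiplication by $R$ preserves both nonnegativity on $\R$ and nonpositivity on
$[u_0,\infty)$.

We use the following classical facts, where $\psi=\Gamma'/\Gamma$ and $b\ge a>0$.
The functions
\[
\frac1{z+a},\quad\frac{z+b}{z+a},\quad\log\frac{z+b}{z+a},\quad\psi'(z+a),\quad
\log(z+a)-\psi(z+a)
\]
are c.m. Sums and products of c.m.\ functions are c.m., and so is $e^R-1$ if $R$
is. A positive function $R$ is c.m.\ if $-R'/R$ is. Now $G_0=G$ for odd $n$, while
for even $n$
\[
\log\frac{G_0(z)}{G(z)}=\sum_{k=1}^{n/2}\int_{-1/2}^{1/2}
\big(\tfrac12-|t|\big)\,\psi'\big(\tfrac z2+k+t\big)\,dt .
\]
It follows that
\begin{equation}\label{cm}
G_0/G\text{ and }G_\pm/G\text{ are c.m.},\qquad G_0(0)/G(0)=e^{O(n)} .
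\end{equation}

\section{Asymptotic bounds}
Define
\[
J=\int_0^\infty\frac{1-e^{-x}}{x^2}\tanh\frac x2\,dx,\qquad c=\tfrac12e^{1/4-J/2}.
\]
To evaluate $J$, integrate the identity
$\int_0^\infty e^{-tx}\tanh(x/2)\frac{dx}x=\log\frac{t\,\Gamma(t/2)^2}{2\,\Gamma((t+1)/2)^2}$
over $0<t<1$. The classical values $\int_0^1\log\Gamma=\frac12\log2\pi$ and
$\int_0^{1/2}\log\Gamma=\frac5{24}\log2+\frac14\log\pi+\frac32\log A$, where
$A=1.282427\ldots$ is Glaisher's constant, give
\[
J=12\log A-1-\tfrac43\log2,\qquad c=2^{-1/3}e^{3/4}A^{-6}=0.3777\ldots
\]

\begin{theorem}\label{upper}
For every $c'>c$ and every sufficiently large $n$, there is $\delta_n>0$ such that
$L(n,\delta)\le(c'/\delta)^{n^2}$ for $\delta\le\delta_n$. In particular, for these $n$,
\[
\limsup_{N\to\infty}N^{1/n^2}\Pi(n,N)\le c'.
\]
\end{theorem}

\begin{theorem}\label{lower}
For every $0<c'<c$ and every sufficiently large $n$, one has
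$L(n,\delta)\ge(c'/\delta)^{n^2}$ for all $\delta\in(0,1]$.
\end{theorem}

\begin{theorem}\label{gap}
Let $\gamma_n=\limsup_{N\to\infty}\Pi(n,N)/\Sigma(n,N)$. Then $\gamma_n<1$ for every
$n\ge2$, and $\limsup_{n\to\infty}\gamma_n\le e^{-J/2}=0.5883\ldots$
\end{theorem}

For Theorem \ref{upper} we need a saddle point lemma. Fix $0<\eps<1/2$ and
$T\ge1/\eps$. For $x>0$ put
\[
m(x)=\frac{e^{-\eps x}(1-e^{-x})}{2x^3},\qquad
w_-=\frac{(1-\eps)\,m}{1+e^{-x}}1_{[\eps,1/\eps]},\qquad w_+=T^{-2}1_{[T,T+1]},
\]
and let
\[
W(\zeta)=\int_0^\infty\big(e^{\zeta x}+e^{-(1+\zeta)x}\big)(w_+-w_-)\,dx=W(-1-\zeta).
\]
Define $\Phi_0$ by $\Phi_0(0)=0$ and, for $\zeta\ge0$,
\begin{align}
\Phi_0'(\zeta)&=\frac12\int_0^1\log(\zeta+\eps+t)\,dt+\int_{1/\eps}^\infty e^{-\zeta x}xm\,dx
\label{phi}\\
&=\Phi_0'(0)+\int_0^{1/\eps}(1-e^{-\zeta x})\,xm\,dx.\notag
\end{align}
The second form comes from Frullani's integral and shows that $\Phi_0$ is entire.
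Put $\Phi=\Phi_0+W$ and
\[
\Psi_0(z)=(n/2\pi)^{nz/2}e^{n^2\Phi_0(z/n)},\qquad\Psi(z)=\Psi_0(z)\,e^{n^2W(z/n)} .
\]
Since $W'(0)=\int x(1-e^{-x})(w_+-w_-)\,dx$, we have, uniformly in $T\ge1/\eps$,
\begin{equation}\label{mean}
\Phi'(0)\to-\tfrac12-\tfrac J2\qquad(\eps\to0).
\end{equation}

\begin{lemma}\label{saddle}
Given $\eps$, one can choose $T$ so that the following holds for every $\tau>0$ and
all $n\ge n_0(\eps,\tau)$. The function $\inv\Psi$ is positive on $\R$, and
$\inv{(\tau n-z)(z+1)\Psi}$ is negative on $[u_0,\infty)$, where
$u_0=\frac n2\log\frac n{2\pi}+n\Phi'(2\tau)$.
\end{lemma}

\begin{proof}
For real $\sigma,t$ we have $\Phi(\sigma)-\Re\Phi(\sigma+it)=D_+-D_-$, where
$D_\pm=\int_0^\infty(1-\cos tx)k_\pm\,dx$ and
\[
k_-=(e^{\sigma x}+e^{-(1+\sigma)x})w_-,\qquad
k_+=(e^{\sigma x}+e^{-(1+\sigma)x})w_++e^{-\sigma x}m1_{(0,1/\eps]} .
\]
Let $\vartheta=(1-\eps)e^\eps<1$. If $\sigma\le\eps^2/2$, then $k_-\le\vartheta k_+$
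pointwise. If $\sigma\ge\eps^2/2$, then
\[
D_-\le C_\eps e^{\sigma/\eps}\min(1,t^2),\qquad
D_+\ge T^{-2}e^{\sigma T}\Big(1-\Big|\frac{\sin(t/2)}{t/2}\Big|\Big).
\]
So we can fix $T$ such that $D_-\le\vartheta D_+$ for all $\sigma$ and $t$.

From now on $C$ and $\kappa$ are positive constants independent of $\sigma,t,n$. Let
$V=\Phi''(\sigma)$. Letting $t\to0$ in $D_-\le\vartheta D_+$ shows that $V$ is comparable
to $\int x^2(k_++k_-)\,dx$. Hence
\[
\kappa\le V\le Ce^{C|\sigma|},\qquad|\Phi'''(\sigma+it)|\le CV .
\]
In particular $\Phi'$ is an increasing bijection of $\R$. Let $t_0=1/(T+1)$. For
$|t|\le t_0$ we have $D_+\ge\kappa Vt^2$. For $|t|\ge t_0$ we have
$D_+\ge\kappa(e^{|\sigma|}+|t|)$. Indeed $w_+$ contributes at least
$\kappa e^{|\sigma|}$, and when $|t|\ge1+|\sigma|$ the interval $0<x<1/|t|$
contributes at least $\kappa|t|$.

Write $u=\frac n2\log\frac n{2\pi}+n\Phi'(\sigma)$. Take $Y=1$ for the first assertion,
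and $Y(\zeta)=(\tau-\zeta)(\zeta+1/n)$ with $\sigma\ge2\tau$ for the second. In both
cases $|Y(\sigma+it)/Y(\sigma)-1|\le C(|t|+t^2)$. Move the line of integration to
$\Re z=n\sigma$. The value at $u$ of the function in question is then a positive
multiple of
\[
Y(\sigma)\cdot n\sqrt V\int_\R\frac{Y(\sigma+it)}{Y(\sigma)}\,
e^{n^2(\Phi(\sigma+it)-\Phi(\sigma)-it\Phi'(\sigma))}\,dt .
\]
We claim that the factor after $Y(\sigma)$ tends to $\sqrt{2\pi}$ uniformly in
$\sigma$. The range $|t|\ge t_0$ contributes at most
$Cn\exp(C|\sigma|-\kappa n^2e^{|\sigma|})$. On $|t|\le t_0$ put $y=n\sqrt V\,t$. The
exponent is $-y^2/2+O(|y|^3/n)$, and its real part is at most $-\kappa y^2$. This
proves the claim, so the sign is that of $Y(\sigma)$ for large $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $p(z)=\prod_{j=2}^{n-2}(z+j)$, multiplied by $z+n/2$ if $n$ is odd. Then
$p(-n-z)=-p(z)$. Take
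\begin{align*}
E(z)&=(\tau n-z)(z+1)\,p(z)\,e^{n^2W(z/n)},\\
\check E(z)&=(z+n+\tau n)(z+n-1)\,p(z)\,e^{n^2W(z/n)} .
\end{align*}
The exponential factor is the Laplace transform of the convolution exponential of
a compactly supported signed measure, so $E$ is admissible. Clearly $E(0)>0$ and
(iii) holds.

We have $G(z)/G(z+4)=(2\pi)^{2n}/\prod_k(z+a_k)(z+a_k+2)$. For $n\ge8$, its products
with $p(z)$ and with $(z+n+\tau n)(z+n-1)p(z)$ are c.m. To see this, pair $z+j$ with
$z+a_{j-1}$ for $2\le j\le n-1$, pair $z+n+\tau n$ with $z+a_n$, and pair $z+n/2$ with
$z+a_1+2$.

Next let $R(z)=G(z+4)/\Psi_0(z)$. By \eqref{phi}, $-R'/R$ equals
\[
\frac12\sum_{k=1}^n\int_{k-1}^k\Big[\log\frac{z+\eps n+t}2-\psi\Big(\frac{z+a_k+4}2\Big)\Big]dt
+n\int_{1/\eps}^\infty e^{-zx/n}xm\,dx .
\]
This is c.m.\ when $\eps n\ge6$, and then so is $R$.

Together with \eqref{cm}, this shows that $G_\pm\check E$ is a c.m.\ multiple of
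$\Psi$, and $G_\pm E$ is a c.m.\ multiple of $(\tau n-z)(z+1)\Psi$. Lemma
\ref{saddle} gives (i) and (ii) for large $n$. Theorem \ref{one} yields
\[
\rho_n\le\frac{(1+\tau)(n-1)}\tau\Big(\frac n{2\pi}\Big)^{n^2/2}e^{n^2\Phi'(2\tau)} .
\]
Let $n\to\infty$, then $\tau\to0$, then $\eps\to0$. By \eqref{mean},
\begin{equation}\label{rho}
\rho_n\le\Big(\frac n{2\pi e}\Big)^{n^2/2}e^{-Jn^2/2+o(n^2)} .
\end{equation}
By \eqref{vol}, $v_n\rho_n\le(2c+o(1))^{n^2}$, which is the first assertion. The
second follows from $N\le L(n,\Pi(n,N))$ and $\Pi(n,N)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $P$ be real and feasible for $L(n,\delta)$, with $n\ge5$. All error terms below
depend on $n$ only. Let $\phi$ be the density of the image of $P\,dU$ under
$U\mapsto\log|\det(I-U)|$, and put $M=\int|\phi|\ge c_0$. Since $\int\phi=c_0>0$ and
$\phi\le0$ to the right of $u_1=n\log2\delta$,
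\begin{equation}\label{half}
\int_{-\infty}^{u_1}|\phi|\ge M/2 .
\end{equation}

For $\Re z>-1$ put
$Z(z)=\int e^{zu}\phi(u)\,du=\sum c_\lambda\chi_\lambda(I)\,I_\lambda(z)$. Here
$\chi_\lambda(I)I_\lambda(z)=\int\chi_\lambda(U)|\det(I-U)|^zdU$. With
$\ell_j=\lambda_j+\frac{n+1}2-j$, this integral is known \cite{Ols} to be given by
\[
I_\lambda(z)=(-1)^{\sum\lambda_j}\prod_{j=1}^n
\frac{\Gamma(j)\,\Gamma(z+j)}{\Gamma(\frac{z+n+1}2+\ell_j)\,\Gamma(\frac{z+n+1}2-\ell_j)} .
\]
At $z=-k$, $1\le k\le n$, the numerator has a pole of order $k$. For odd $k$ so does
$G_0$. For even $k$, the two arguments in the $j$-th denominator are integers with
sum $n+1-k$. They are both positive for at most $n-k$ indices $j$, so $I_\lambda$ has
no pole. Thus $Z/G_0$ is holomorphic for $\Re z\ge-n$.

On the line $\Re z=-n$, the reflection formula shows that $|I_\lambda|$ does not
depend on $\lambda$. The duplication formula gives
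$I_0(z)=2^{n(z+n)}G_0(z)/(v_nG(z+n))$. Put $g=G_0/G_0(0)$ and $\Lambda=Z/g$. Since
$|G_0/G|\le G_0(0)/G(0)$ on the imaginary axis by \eqref{cm}, we obtain
\[
|\Lambda(it)|\le\frac M{|g(it)|},\qquad|\Lambda(-n+it)|\le\frac{MQ}{|g(it)|},\qquad
Q=\frac{P(I)\,G_0(0)}{Mv_n\,G(0)} .
\]

Malmst\'en's formula for $\log\Gamma$ gives, for $\Re z>-1$,
\[
\log g(z)=g'(0)z+\int_0^\infty(e^{-zx}-1+zx)\,m_n\,dx,\qquad
m_n(x)=\frac{\sum_ke^{-b_kx}}{x(1-e^{-2x})},
\]
and $g'(0)=\frac n2\log\frac n{2\pi e}+o(n)$. The function
\[
H(z)=\Re\int_0^\infty\Big(1-\frac{\cosh((z+n/2)x)}{\cosh(nx/2)}\Big)m_n\,dx
\]
is nonnegative and continuous on the strip $-n\le\Re z\le0$ and harmonic inside.
It equals $-\log|g(it)|$ at $it$ and at $-n+it$. By Stirling's formula $\Lambda$
grows at most exponentially in the strip. So the Phragm\'en--Lindel\"of principle gives
$\log|\Lambda(z)/M|\le H(z)-\frac{\Re z}n\log Q$. At $z=-\frac12+it$ this reads
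\[
\log\frac{|Z(z)|}M\le\frac{\log Q}{2n}-\frac{g'(0)}2
+\int_0^\infty\Big[\Big(1+\tanh\frac{nx}2\Big)\sinh\frac x2\,\cos tx-\frac x2\Big]m_n\,dx .
\]

At $t=0$ the integral is $\frac12\int x\tanh(nx/2)\,m_n\,dx+O(1)=nJ/4+o(n)$. Indeed
$n^{-3}m_n(x/n)$ tends to $(1-e^{-x})/(2x^3)$ and is dominated by a multiple of it.
For general $t$ the integral is smaller by at least
\[
\frac14\sum_{k\le5}\int_0^\infty(1-\cos tx)\,e^{-b_kx}\frac{dx}x\ge\frac58\log(1+t^2/25).
\]
So $Z$ is integrable on this line, and Fourier inversion gives, for almost all $u$,
\[
|\phi(u)|\le M\exp\tfrac12\big(u+\tfrac1n\log Q-g'(0)+nJ/2+o(n)\big).
\]
By \eqref{half}, $\log Q\ge ng'(0)-n^2J/2-nu_1-o(n^2)$. With $M\ge c_0$, \eqref{vol}
and \eqref{cm}, we conclude that
\[
\log\frac{P(I)}{c_0}\ge n^2\Big(\frac14-\frac J2-\log2\delta\Big)-o(n^2)
=n^2\log\frac c\delta-o(n^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{gap}]
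Let $\rho_n^\Sigma$ be the largest number of points per unit volume of a subset of
$\Her$ with mutual distances at least $\sqrt n$. In a compact Riemannian manifold of
dimension $n^2$ and volume $v$, the largest $r\sqrt n$-separated set has
$(\rho_n^\Sigma+o(1))\,v\,r^{-n^2}$ points as $r\to0$ (see \cite{BHS}). Hence
\begin{equation}\label{sum}
N(2\Sigma(n,N))^{n^2}/v_n\to\rho_n^\Sigma,\qquad\gamma_n^{n^2}\le\rho_n/\rho_n^\Sigma .
\end{equation}
A saturated packing gives
$\rho_n^\Sigma\ge1/\vol\{\|X\|\le\sqrt n\}\ge(n/2\pi e)^{n^2/2}$. With \eqref{rho}, this
proves the second assertion.

\emph{The case $n=2$.} Apply Theorem \ref{one} to $E=1-z$, $\check E=z+3$. Condition
(iii) is empty. Condition (ii) follows from \eqref{cm} and
$G\check E=2\pi\frac{z+3}{z+2}\Gamma_\R(z+2)\Gamma_\R(z+4)$. Put $x=2\pi e^u$. In terms of
Bessel functions, $\phi=\inv{G_\pm}$ is a positive multiple of
\[
x^2\big(K_1(x)\pm K_0(x)\big)=x^{3/2}e^{-x}\int_0^\infty e^{-y}x^{-1/2}(1+2x/y)^{\pm1/2}dy .
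\]
The integral decreases with $x$, so $\inv{G_\pm E}=\phi+d\phi/du\le(5/2-x)\phi$. Thus
(i) holds with $e^{u_0}=5/(4\pi)$, and $\rho_2\le75/(16\pi^2)<1/2$. The lattice $D_4$
gives $\rho_2^\Sigma\ge1/2$, so $\gamma_2<1$.

\emph{The case $n\ge3$.} Suppose that $\gamma_n=1$. Then there are codes of sizes
$N_k\to\infty$ and diversity products $\delta_k$ with
$N_k(2\delta_k)^{n^2}/v_n\to\rho_n^\Sigma$. Lemma \ref{limit}(a) applies to
$\omega_k=N_k^{-1}\sum_{x,y}[xy^{-1}]$ and gives a limit
$\nu\in\mathcal M(\rho_n^\Sigma)$.

For $0<t<1$ choose a continuous $\varphi_t:\Her\to[0,1]$ equal to $1$ for
$\|X\|\le(1+t)\sqrt n$ and to $0$ for $\|X\|\ge(1+2t)\sqrt n$. Fix $b\in B^1$. Delete
every codeword $x$ for which some other codeword $y$ satisfies
$xy^{-1}=e^{2i\delta_kX}$ with $\|bXb^*\|\le(1+t)\sqrt n$. The norm $\|bXb^*\|$ defines a
right-invariant metric on $\Un$, again of volume $v_n$. In this metric the remaining
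points are $(1+t-o(1))2\delta_k\sqrt n$-separated, so they form a proportion at most
$(1+t)^{-n^2}+o(1)$ of the code. Therefore
\[
\int\varphi_t(bXb^*)\,d\nu'(X)\ge1-(1+t)^{-n^2}\qquad(b\in B^1,\ 0<t<1).
\]
These inequalities define a closed, convex, $B^1$-stable set. By Lemma
\ref{limit}(b) we may assume that $\nu$ is invariant.

Now $\nu'$ is a sum of measures of type (1), with locally finite $\alpha$ carried by
$u\ge0$. So, with constants independent of $t$,
\[
\nu'(\varphi_t)\le C\sum_s\mu_s\{\|X\|\le(1+2t)\sqrt n\}
\le\frac{C'}t\vol\{|\det X|\ge1,\ \|X\|\le(1+2t)^2\sqrt n\}.
\]
On the last set the eigenvalues satisfy $\sum x_j^2=n+O(t)$ and
$\sum(x_j^2-1-\log x_j^2)=O(t)$. Thus $|x_j|=1+O(\sqrt t)$, and they range over a
subset of $\R^n$ of measure $O(t^{(n+1)/2})$. Since $n\ge3$, two of them have the same
sign, so $\Delta^2=O(t)$. Hence $\nu'(\varphi_t)=O(t^2)$. This contradicts the lower
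bound $1-(1+t)^{-n^2}$ as $t\to0$.
\end{proof}

\section{Numerical comparison}
Let $\Theta_d$ be the optimal sphere packing density in $\R^d$. By \eqref{vol} and
\eqref{sum},
\[
\lim_{N\to\infty}N^{1/n^2}\Sigma(n,N)=(e^{1/4}+o(1))\,\Theta_{n^2}^{1/n^2}\qquad(n\to\infty).
\]
So each bound on $\Theta_d$ gives a bound on $\Pi$. Table 1 lists the resulting
constants, truncated to four decimals.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Hamming bound for $\Sigma$ \cite{HR} & $e^{1/4}$ & 1.2840\\
\hline
Cohn--Elkies bound for $\Sigma$ \cite{CE,OAI} & $e^{3/4}/\sqrt{2\pi}$ & 0.8445\\
\hline
Limit of any bound for $\Sigma$ & $\ge e^{1/4}/2$ & $\ge0.6420$\\
\hline
Linear program for $\Pi$ & $c$ & 0.3777\\
\hline
\end{tabular}
\caption{Upper bounds for $\limsup_n\limsup_N N^{1/n^2}\Pi(n,N)$.}
\end{table}

The second line has recently been improved by Zubrilina \cite{Zub}. Since
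$\Theta_d\ge2^{-d}$, no improvement of that kind can pass the third line. In this
regime, Theorem \ref{upper} therefore improves every bound on $|\Code|$ obtainable
from the diversity sum by a factor of at least $1.69^{\,n^2}$.

\section{Conclusions}
We have found the exponential order of the linear programming bound for the
diversity product in the limit $\delta\to0$ followed by $n\to\infty$. We have also
shown that, at high rate, the gap observed in \cite{CD} separates the optimal codes
themselves for every $n\ge2$. The fixed point argument gives no estimate of the
threshold $\delta_n$ in Theorem \ref{upper}. The constant $c$ is optimal for the
linear program, and we do not claim that codes attain it.

\end{document}
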